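# A Dichotomy for Continuation Methods on Linear Complementarity Problems with K-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuation methods of Kojima, Megiddo and Mizuno solve a linear complementarity problem of order $n$ by tracing the solutions of

$$x_iy_i=\mu a_i\ \ (i=1,\dots,n),\qquad y=Mx+q+\zeta b,\qquad (x,y)\ge 0 \tag{$*$}$$

as $\mu$ and $\zeta$ decrease to zero, where $a\ge0$ and $b>0$. Let $M$ be a K-matrix. An index $j$ with $a_j=0$ then pivots at most once if only one of the two parameters moves. We determine what happens when they move together. Suppose that $\sqrt\mu$ is a nondecreasing $C^2$ function of $\zeta>0$, and that $a$ has both positive and zero components.

1. If this function is convex, no index pivots more than twice.
2. Otherwise, for every such $a$ and every $b$, there are a K-matrix $M$ and a vector $q$ for which one index pivots at least $2^{n-1}$ times.

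The original schedule $\mu=\zeta$ is of the second kind, and for it $2^{n-1}$ is the exact maximum, even over all P-matrices. For this schedule, data of polynomial size give $2^{n/2}$ pivots for even $n$, and it is NP-hard to decide whether a given index pivots at all. The examples necessarily depend on the scale of $a$: after a random rescaling, an index pivots $O(1)$ times in expectation while $\zeta$ is halved.

## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem asks for $(x,y)\ge0$ with $y=Mx+q$ and $x^Ty=0$. We write $X=\operatorname{diag}x$, $e=(1,\dots,1)^T$, $e_1=(1,0,\dots,0)^T$ and $\nu^+=\max\{0,\nu\}$. A *P-matrix* has positive principal minors, and a *K-matrix* is a P-matrix whose off-diagonal entries are nonpositive. A matrix with nonpositive off-diagonal entries is a K-matrix if and only if $Mw>0$ for some $w>0$ [10].

For vectors $a\ge0$ and $b>0$, Kojima, Megiddo and Mizuno [15] embedded the problem in the two-parameter system

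$$Xy=\mu a,\qquad y=Mx+q+\zeta b,\qquad (x,y)\ge0. \tag{1}$$

If $M$ is a P-matrix, (1) has a unique solution, which depends continuously on $\mu a$ and $\zeta b$ [16]. A method in their framework is specified by the way in which $\mu$ and $\zeta$ go to zero. We describe this by a *schedule*

$$\mu=\rho(t)^2,\qquad \zeta=t\qquad(t>0), \tag{2}$$

where $\rho$ is continuous and nondecreasing on $[0,\infty)$ and $\rho(0)=0$. The solutions $(x(t),y(t))$ of (1) and (2) form the *trajectory*.

If $a_j=0$, a method which traces the trajectory must switch between the equations $x_j=0$ and $y_j=0$. We say that the index $j$ *pivots at least $N$ times* along a curve if there are $N+1$ successive points at which $x_j>0$ and $y_j>0$ hold alternately.

General schedules are allowed in [15], but the analysis there is confined to three linear models.

**(a)** $\mu=0$. This is Lemke's method. It can take exponentially many pivots for triangular P-matrices [17] and for symmetric positive definite matrices [8]. For K-matrices, however, $x$ is monotone along the trajectory for every $b>0$, so each index pivots at most once. See [5; 6; 18]. Every simple principal pivoting method also solves these problems in a linear number of steps [11].

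**(b)** $\zeta=0$. For $a>0$ this gives a weighted central trajectory. Central trajectories of exponential complexity are known for linear programs [1] and, by a recent result of Kaul and Végh [14], for Markov decision processes. Both constructions use coefficients of exponential size. For K-matrices, $x$ is again monotone (Lemma 2.1).

**(c)** $\mu=\zeta=t$, that is, $\rho(t)=\sqrt t$. We call this the *linear schedule*. It is the main subject of [15], with particular attention to vectors $a$ having both positive and zero components. The compactification used there multiplies $y$ by a positive scalar and leaves $x$ unchanged, so it does not affect pivots.

One might expect (c) to be as harmless on K-matrices as the two models it combines. Our first aim is to show that, as measured by the pivots of one index, it is as bad on K-matrices as it can be on any P-matrix. For every $a$ with both positive and zero components and every $b>0$, the worst case over either class is exactly $2^{n-1}$ (Corollary 5.3). We know of no earlier superpolynomial lower bound for these trajectories on K-matrices.

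Our second aim is to decide which schedules avoid this behavior. Among $C^2$ schedules they are precisely those with convex $\rho$ (Theorems 3.1 and 5.2). Thus the schedule $\mu=\zeta^p$ allows at most two pivots per index when $p\ge2$, and exponentially many when $0<p<2$. If $a>0$ there are no pivots, and the same dichotomy holds for the number of monotone pieces of a coordinate $x_j(t)$.

We claim no polynomial bound on the size of the data attaining $2^{n-1}$. Section 6 gives examples of polynomial size for the linear schedule, together with an NP-hardness result. Section 7 shows that the exponential behavior disappears if $a$ is rescaled at random, or if a method may move in a neighborhood of fixed width.

## 2. A fixed point form of the system

We use the function

$$\varphi(\nu,h)=\frac{\nu+\sqrt{\nu^2+4h^2}}{2}\qquad(\nu\in R,\ h\ge0),$$

which is Smale's regularization of $\nu^+$ as it appears in [15]. The number $z=\varphi(\nu,h)$ is the only solution of

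$$z\ge0,\qquad z-\nu\ge0,\qquad z(z-\nu)=h^2 .$$

The function $\varphi$ is jointly convex. In each argument it is nondecreasing and Lipschitz with constant 1. Also $\varphi(\nu,0)=\nu^+$ and $\varphi(0,h)=h$.

For parameters $r,\zeta\ge0$, consider the system

$$z_j=\varphi(g_j,\,rh_j)\quad(j=1,\dots,n),\qquad g=Qz+c-\zeta d. \tag{3}$$

We call the data $(Q,c,d,h)$ *admissible* if $d,h\ge0$, the matrix $Q$ is nonnegative with zero diagonal, and $Qw<w$ for some $w>0$. In that case the right-hand side of (3), as a function of $z$, is a contraction in the norm $\|z\|_w=\max_j|z_j|/w_j$, with constant $\max_j[Qw]_j/w_j$. Hence (3) has a unique solution.

The next lemma is classical for $a=0$; see [6].

**Lemma 2.1.** *Let $M$ be a K-matrix, and let $x(r,\zeta)$ solve (1) with $\mu=r^2$. On the quadrant $r,\zeta\ge0$, each $x_j(r,\zeta)$ is jointly convex, nondecreasing in $r$ and nonincreasing in $\zeta$.*

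*Proof:* Let $D$ be the diagonal part of $M$. The data

$$Q=I-D^{-1}M,\qquad c=-D^{-1}q,\qquad d=D^{-1}b,\qquad h_j=\sqrt{a_j/M_{jj}}$$

are admissible, and (1) is equivalent to (3) through $x=z$ and $y=D(z-g)$. Iterate (3) from $z=0$. Since $Q$, $d$ and $h$ are nonnegative and $\varphi$ is convex and nondecreasing, every component of every iterate has the three stated properties. They pass to the limit. ∎

Conversely, a diagonal scaling turns (3) into a system (1) with prescribed $a$ and $b$.

**Lemma 2.2.** *Let $a\ge0$ and $b>0$. Let $(Q,c,d,h)$ be admissible, with $d>0$, and with $h_j>0$ exactly when $a_j>0$. Put $\omega_j=b_j/d_j$. Put $\lambda_j=a_j/(\omega_jh_j^2)$ if $a_j>0$, and take any $\lambda_j>0$ otherwise. With $\Omega=\operatorname{diag}\omega$ and $\Lambda=\operatorname{diag}\lambda$, define*

$$M=\Omega(I-Q)\Lambda^{-1},\qquad q=-\Omega c .$$

*Then $M$ is a K-matrix, and the solution of (1) with $\mu=r^2$ is $x=\Lambda z$, $y=\Omega(z-g)$, where $(z,g)$ solves (3). If $a_j=0$, then $x_j>0$ is equivalent to $g_j>0$, and $y_j>0$ is equivalent to $g_j<0$.*

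*Proof:* The off-diagonal entries of $M$ are nonpositive and $M\Lambda w>0$. The pair $(x,y)$ is nonnegative and satisfies

$$y=\Omega(z-Qz-c+\zeta d)=Mx+q+\zeta b,\qquad x_jy_j=\lambda_j\omega_jr^2h_j^2=\mu a_j .$$

If $a_j=0$ then $z_j=g_j^+$, which gives the last assertion. ∎

## 3. Upper bounds on the number of pivots

**Theorem 3.1.** *Let $a\ge0$ and $b>0$. Suppose that $M$ is a K-matrix and that $\rho$ is convex. Then each $x_j(t)$ is convex in $t$. In particular, it has at most two monotone pieces, and no index pivots more than twice.*

*Proof:* We have $x_j(t)=x_j(\rho(t),t)$. By Lemma 2.1, the function $x_j(r,\zeta)$ is jointly convex and nondecreasing in $r$, so the composition is convex. It is also nonnegative, so its zeros form an interval, possibly empty. ∎

For the linear schedule there is an algebraic bound, which holds for all P-matrices.

**Theorem 3.2.** *Let $a\ge0$ and $b>0$. Suppose that $M$ is a P-matrix. Under the linear schedule, no index pivots more than $2^{n-1}$ times.*

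*Proof:* Let $Z=\{i:a_i=0\}$, $m=|Z|$ and $j\in Z$. The set $U=\{t>0:x_j(t)>0\}$ is open. A boundary point of $U$ lies strictly between any point with $x_j>0$ and any point with $y_j>0$. It therefore suffices to count the boundary points $t^*>0$.

Given such a point, choose $t^l\in U$ converging to $t^*$ such that the set $J=\{i\in Z:x_i(t^l)>0\}$ does not depend on $l$. Then $j\in J$. The points $(x(t^l),t^l)$ and their limit $(x(t^*),t^*)$ satisfy

$$\begin{aligned}
x_i[Mx+q+tb]_i&=ta_i &&(i\notin Z),\\
[Mx+q+tb]_i&=0 &&(i\in J),\\
x_i&=0 &&(i\in Z\setminus J).
\end{aligned}\tag{4}$$

Consider the Jacobian matrix of (4) with respect to $x$ at the limit. Divide each row $i\notin Z$ by $x_i(t^*)>0$, and eliminate the indices in $Z\setminus J$. What remains is a principal submatrix of $M$ plus a nonnegative diagonal matrix. This is a P-matrix, so the Jacobian matrix is nonsingular.

Near the limit, the complex solutions of (4) therefore form the graph of a holomorphic function of $t$. Its $j$th component vanishes at $t^*$ but not at $t^l$. Hence $(x(t^*),t^*)$ is an isolated complex solution of (4) together with $x_j=0$.

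By Bézout's theorem [12], a system of $n+1$ polynomial equations in $n+1$ unknowns has no more isolated solutions than the product of its degrees. Here this product is $2^{n-m}$. There are $2^{m-1}$ choices of $J$, and the bound follows. ∎

## 4. Folding a parabola

A *chain of length $k$* with inputs $u,v\in R$ is a recursion

$$z_i=g_i^+\qquad(i=1,\dots,k),$$

in which $g_i$ is an affine function of $u,v,z_1,\dots,z_{i-1}$ whose coefficients, apart from the constant term, are nonnegative. We regard each $g_i$ as a continuous function of $(u,v)$ and call $g_k$ the *output*. We shall make the output change sign many times along the parabolic arc

$$\gamma(\sigma)=(1-\sigma^2,\ 2\sigma-\sigma^2)\qquad(0\le\sigma\le1).$$

Doubling the number of pieces by repeated folding is a familiar device; see [4; 17; 19]. The recursions in [1; 14] fold by taking the minimum and the sum of two quantities, and (6) below is of the same kind. An exponential gap between one and two monotone parameters is also known for minimum cuts [2].

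The obstacle here is the sign restriction. Chains are monotone networks in the sense of Bakaev et al. [3], who proved that such networks cannot even approximate $\max\{u,v\}$ on a square. We only need to fold along $\gamma$, however, and there the curvature of $\gamma$ takes the place of the missing negative coefficients. The first construction spends one variable on each fold.

**Lemma 4.1.** *For every $k\ge1$ there is a chain of length $k$ with the following properties.*

(i) *There are points $0\le\sigma_0<\dots<\sigma_N\le1$, with $N=2^k$, such that $g_k(\gamma(\sigma_i))$ is negative for even $i$ and positive for odd $i$.*

(ii) *Each of the $2^k$ patterns of strict signs of $(g_1,\dots,g_k)$ occurs at $\gamma(\sigma)$ for some $\sigma\in(0,1)$.*

*Proof:* For $k=1$ take $g_1=4u+4v-5$. Its values at $\sigma=0,\frac12,1$ are $-1,1,-1$.

Suppose that a chain of length $k$ has been found, and let $0<\epsilon\le\frac12$. We put a new variable $z_0=(v-\frac34)^+$ in front of it and replace its inputs by

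$$u'=1+\frac{u+v-\frac32}{2\epsilon^2},\qquad
v'=\frac{u+v-\frac32}{2\epsilon^2}+\frac2\epsilon\Bigl(2z_0+u-\frac34\Bigr). \tag{5}$$

The coefficients of $u$, $v$ and $z_0$ in (5) are nonnegative, so the result is a chain of length $k+1$.

Let $(u,v)=\gamma(\frac12+s)$, where $s=\pm\epsilon\tau$ and $0\le\tau\le1$. Then

$$u=\tfrac34-s-s^2,\qquad v=\tfrac34+s-s^2,\qquad u+v-\tfrac32=-2\epsilon^2\tau^2 .$$

The quantity $2z_0+u-\frac34$ equals $|s|-3s^2$ if $s\ge0$, and $|s|-s^2$ if $s\le0$. For either sign of $s$ we obtain

$$u'=1-\tau^2,\qquad |v'-(2\tau-\tau^2)|\le6\epsilon .$$

Thus $(u',v')$ tends to $\gamma(\tau)$ as $\epsilon$ tends to zero.

Properties (i) and (ii) of the old chain are finitely many strict inequalities, at finitely many points $\tau$. For small $\epsilon$ these inequalities hold in the new chain at both points $\frac12\pm\epsilon\tau$. Since $N$ is even, the $2N+1$ points

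$$\tfrac12-\epsilon\sigma_N<\dots<\tfrac12-\epsilon\sigma_1<\tfrac12+\epsilon\sigma_0<\dots<\tfrac12+\epsilon\sigma_N$$

give (i). For $\tau>0$, the argument $s-s^2$ of the new variable has the sign of $s$. This gives (ii). ∎

Each step of this proof magnifies the errors of the folds in front of it, so the coefficients grow very rapidly. With two variables per fold we can avoid the errors. Put $(u_0,v_0)=(u,v)$ and, for $l\ge0$,

$$\begin{aligned}
A_l&=(4u_l-3)^+, & B_l&=(4v_l-3)^+,\\
u_{l+1}&=A_l+B_l, & v_{l+1}&=2u_l+2v_l-2 .
\end{aligned}\tag{6}$$

Only $A_l$ and $B_l$ count as variables of the chain. The quantities $u_l$ and $v_l$ abbreviate affine expressions in the inputs and the earlier variables, with integer coefficients of $O(l+1)$ bits. Let $\psi(\sigma)=2\min\{\sigma,1-\sigma\}$, and let $\psi^l$ be its $l$th iterate.

**Lemma 4.2.**

(i) *If $(u,v)=\gamma(\sigma)$ with $0\le\sigma\le1$, then $(u_l,v_l)=\gamma(\psi^l(\sigma))$ for every $l$.*

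(ii) *Let $k\ge0$ and $0\le i\le2^{k+1}$ be integers. If $\|(u,v)-\gamma(i/2^{k+1})\|_\infty\le4^{-k}/32$, then*
$$(-1)^{i+1}(4u_k+4v_k-5)\ge\tfrac12 .$$

*Proof:* (i): At $\gamma(\sigma)$ we have

$$A_0=(1-4\sigma^2)^+,\qquad B_0=(1-4(1-\sigma)^2)^+ . \tag{7}$$

Hence $u_1=1-\psi(\sigma)^2$. Also $v_1=4\sigma(1-\sigma)=2\psi(\sigma)-\psi(\sigma)^2$. The assertion follows by induction.

(ii): Let $\sigma_l=\psi^l(i/2^{k+1})$ and $\delta_l=\|(u_l,v_l)-\gamma(\sigma_l)\|_\infty$ for $0\le l\le k$. The number $2^{k+1-l}\sigma_l$ is an integer with the parity of $i$. Therefore $4u+4v-5$ takes the value $(-1)^{i+1}$ at $\gamma(\sigma_k)$.

By (6), we always have $\delta_{l+1}\le8\delta_l$. Suppose that $\sigma_l\ne\frac12$, so that $|\sigma_l-\frac12|\ge2^{l-k-1}$. By the computation in (7), one of $4u-3$ and $4v-3$ is at most $-4\cdot2^{l-k-1}$ at $\gamma(\sigma_l)$. If $\delta_l\le2^{l-k-1}$, the corresponding variable is still zero at $(u_l,v_l)$, and so $\delta_{l+1}\le4\delta_l$.

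The equality $\sigma_l=\frac12$ holds for at most one $l$, because the subsequent values are $1,0,0,\dots$. By induction,

$$\delta_l\le2\cdot4^l\delta_0\le4^{l-k}/16\le2^{l-k-1}\qquad(0\le l\le k).$$

The error in $4u_k+4v_k-5$ is thus at most $8\delta_k\le\frac12$. ∎

## 5. Existence of long trajectories

Take a chain of length $n-1$ and number its variables $2,\dots,n$. Let its inputs be affine functions of $(r,\zeta)$ which are nondecreasing in $r$ and nonincreasing in $\zeta$. We supply $r$ by an additional variable $z_1=\varphi(0,r)$. The chain then becomes a system (3) with data $(Q^0,c,d^0,e_1)$. Here $Q^0$ is nonnegative and strictly lower triangular, $d^0\ge0$, and $c_1=d^0_1=0$. We call this the *ideal system* and denote its solution by $(z^0,g^0)$.

The ideal system must be perturbed before Lemma 2.2 applies. Let $G\ge4n$ be an integer which bounds every $|c_j|$, every $d_j^0$, and four times every row sum of $Q^0$.

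**Lemma 5.1.** *Let $0<\epsilon\le G^{-n}$. Suppose that $Q$ has zero diagonal and that all entries of $Q-Q^0$, $d-d^0$ and $h-e_1$ lie in $[0,\epsilon]$. Then $(Q,c,d,h)$ is admissible. For $0\le r,\zeta\le G$, the solution of (3) satisfies*

$$\|z-z^0\|_\infty\le2G^{2n}\epsilon,\qquad\|g-g^0\|_\infty\le2G^{2n}\epsilon .$$

*Proof:* Let $w_j=G^{j-1}$. Then $Q^0w\le w/4$, and each component of $(Q-Q^0)w$ is at most $\epsilon nG^{n-1}\le\frac14$. Hence $Qw\le w/2$. So the data are admissible, and the contraction constant is at most $\frac12$.

From $0\le z^0\le Q^0z^0+2Ge$ we get $\|z^0\|_w\le3G$, and so $\|z^0\|_\infty\le3G^n$. Substituting $z^0$ in the perturbed system leaves a residual whose components are at most

$$\epsilon\,(n\|z^0\|_\infty+\zeta+r)\le\epsilon\,(3nG^n+2G)\le\epsilon G^{n+1}$$

in absolute value. Therefore $\|z-z^0\|_w\le2\epsilon G^{n+1}$. The identity

$$g-g^0=Q(z-z^0)+(Q-Q^0)z^0-\zeta(d-d^0)$$

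gives the same bound for $\|g-g^0\|_w$. Finally, $\|\cdot\|_\infty\le G^{n-1}\|\cdot\|_w$. ∎

Given $a\ge0$ with $a_1>0$, we shall mostly use the perturbation

$$Q=Q^0,\qquad d=d^0+\epsilon e,\qquad h_1=1,\qquad
h_j=\begin{cases}\epsilon/2&\text{if }a_j>0,\\0&\text{if }a_j=0\end{cases}\quad(j\ge2). \tag{8}$$

For any $b>0$, Lemma 2.2 converts it into a problem with a lower triangular K-matrix. We can now prove the converse of Theorem 3.1.

**Theorem 5.2.** *Let $n\ge2$, $a\ge0$, $a_1>0$ and $b>0$. Suppose that $\rho$ is $C^2$ on $(0,\infty)$ and is not convex. Put $N=2^{n-1}$.*

(i) *If $a_n=0$, there are a lower triangular K-matrix $M$ and a vector $q$ for which the index $n$ pivots at least $N$ times.*

(ii) *If $a_n>0$, then for every $C>1$ there are a lower triangular K-matrix $M$, a vector $q$ and points $0<t_0<\dots<t_N$ such that $x_n(t_i)>Cx_n(t_l)$ whenever $i$ is odd and $l$ is even.*

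(iii) *If $a_2=\dots=a_n=0$, there are a symmetric K-matrix $M$ and a vector $q$ for which the index $n$ pivots at least $N$ times and, moreover, each of the $N$ ways of choosing $x_j>0$ or $y_j>0$ for $j=2,\dots,n$ occurs on the trajectory.*

*Proof:* Choose $\bar t>0$ with $\kappa=-\rho''(\bar t)/2>0$. The derivative $\rho'$ is nonnegative everywhere and strictly decreasing near $\bar t$, so $\rho'(\bar t)>0$. For $\eta>0$ define

$$u=1+\frac{r-\rho(\bar t)-\rho'(\bar t)(\zeta-\bar t)}{\kappa\eta^2},\qquad
v=u-1+\frac{2(\zeta-\bar t)}{\eta}.$$

Both functions increase with $r$. If $\eta<\rho'(\bar t)/(2\kappa)$, both decrease with $\zeta$. At $(r,\zeta)=(\rho(t),t)$ with $t=\bar t+\eta\sigma$, Taylor's theorem shows that $(u,v)$ tends to $\gamma(\sigma)$ as $\eta$ tends to zero, uniformly for $\sigma\in[0,1]$.

Feed these inputs to the chain of Lemma 4.1 with $k=n-1$. Fix $\eta$ so small that the finitely many strict inequalities of that lemma hold in the ideal system at the corresponding values of $t$. In particular, at $t_i=\bar t+\eta\sigma_i$, the output $g^0_n$ is negative for even $i$ and positive for odd $i$. Take $G$ large enough to bound $\bar t+\eta$ and $\rho(\bar t+\eta)$ as well.

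(i) and (ii): Apply (8) and Lemma 2.2. By Lemma 5.1, at each $t_i$ we have $g_n\to g_n^0$ and $z_n\to(g_n^0)^+$ as $\epsilon$ tends to zero. If $a_n=0$, it follows that for small $\epsilon$ we have $y_n(t_i)>0$ for even $i$ and $x_n(t_i)>0$ for odd $i$. If $a_n>0$, the ratio $x_n(t_l)/x_n(t_i)=z_n(t_l)/z_n(t_i)$ tends to zero for even $l$ and odd $i$.

(iii): We give the variables geometrically decreasing weights, as is done in [7] to simulate circuits by quadratic programs. Keep $d$ and $h$ as in (8), put $\delta=\epsilon/G$, and define $Q$ with zero diagonal by

$$Q_{ij}=Q^0_{ij},\qquad Q_{ji}=\delta^{\,i-j}Q^0_{ij}\qquad(i>j).$$

Lemma 5.1 applies, so all the required signs persist for small $\epsilon$. In Lemma 2.2 we have $\lambda_1\omega_1=a_1$, and $\lambda_2,\dots,\lambda_n$ are free. Choose them so that $\lambda_j\omega_j=a_1\delta^{j-1}$. For $i>j$ we then have

$$M_{ij}=-\frac{a_1\delta^{\,i-1}Q^0_{ij}}{\lambda_i\lambda_j}=M_{ji}. \qquad ∎$$

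After renumbering the indices, Theorems 3.1, 3.2 and 5.2 give the following.

**Corollary 5.3.** *Fix $b>0$, a nonzero $a\ge0$, and an index $j$ with $a_j=0$. Under the schedule $\mu=\zeta^p$, the supremum over all K-matrices $M$ and all $q$ of the number of pivots of $j$ is*

(i) *at most $2$ if $p\ge2$;*

(ii) *at least $2^{n-1}$ if $0<p<2$;*

(iii) *exactly $2^{n-1}$ if $p=1$. In this case the supremum over all P-matrices is the same.*

The conclusions of Theorem 5.2 are finitely many strict inequalities. For the constructed $M$ and $q$ they therefore hold on an open set of vectors $b$. So the examples are not removed by discarding a null set of vectors $b$, as is done in Theorem 3.1 of [15].

## 6. The linear schedule with data of polynomial size

For the linear schedule the parabola is available exactly. The inputs

$$u=2r-\zeta,\qquad v=4r-\zeta-3 \tag{9}$$

satisfy $(u,v)=(1-\sigma^2,\,2\sigma-\sigma^2)$ when $(r,\zeta)=(\sqrt t,t)$ and $\sigma=\sqrt t-1$. The arc $\gamma$ corresponds to $1\le t\le4$.

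The next bound also covers methods which follow the trajectory approximately, within the neighborhood

$$\mathcal N(\beta)=\{(x,y,t)\ge0:\ y=Mx+q+tb,\ \ |x_iy_i-ta_i|\le\beta\,ta_i\ \ (i=1,\dots,n)\}.$$

Pairs with $a_i=0$ remain exactly complementary in $\mathcal N(\beta)$, as in Lemke's method.

**Theorem 6.1.** *Let $n\ge2$ be even, and put $\beta=2^{-n-6}$. Let $a\ge0$ and $b>0$ be rational, with $a_1>0$ and $a_n=0$. In time polynomial in $n$ and the size of $(a,b)$, one can construct a rational lower triangular K-matrix $M$ and a rational vector $q$ with the following property. Along every continuous curve in $\mathcal N(\beta)$ from $t=4$ to $t=1$, and in particular along the trajectory of the linear schedule, the index $n$ pivots at least*

$$2^{n/2}=\tfrac18\,\beta^{-1/2}$$

*times.*

*Proof:* Write $n=2k+2$. Take the chain with inputs (9), variables $A_l,B_l$ $(0\le l<k)$ from (6), and one more variable whose argument $4u_k+4v_k-5$ is the output. Its length is $n-1$, and we may take $G=2^{O(n)}$. Apply (8) with $\epsilon=G^{-2n}/8$, and then Lemma 2.2 with $\lambda_j=1$ whenever $a_j=0$. This takes polynomial time.

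Let $t_i=(1+i/2^{k+1})^2$ for $0\le i\le2^{k+1}$, and let $(x,y,t_i)\in\mathcal N(\beta)$. Write $x_jy_j=\theta_jt_ia_j$ with $|\theta_j-1|\le\beta$. Then $z=\Lambda^{-1}x$ solves (3) with $\zeta=t_i$ and $r=\sqrt{\theta_1t_i}$, and with $h_j$ replaced by $h_j\sqrt{\theta_j/\theta_1}$. This replacement keeps $h_1=1$ and leaves the other components in $[0,\epsilon]$. Lemma 5.1 therefore gives $|g_n-g_n^0|\le\frac14$.

Since $|r-\sqrt{t_i}|\le2\beta$, the inputs (9) lie within $8\beta=4^{-k}/32$ of $\gamma(i/2^{k+1})$. By Lemma 4.2, $(-1)^{i+1}g_n^0\ge\frac12$. Hence $x_n>0$ for odd $i$ and $y_n>0$ for even $i$.

A continuous curve from $t=4$ to $t=1$ first reaches the values $t_i$ in decreasing order. So the index $n$ pivots at least $2^{k+1}$ times. ∎

In the model (a), monotonicity shows that the solution of the problem determines whether $x_j$ ever becomes positive. For the linear schedule the corresponding question is hard. The following is an analogue of a result of Disser and Skutella [20] on the simplex method.

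**Theorem 6.2.** *Let $a=e_1$ and $b=e$. Given a rational lower triangular K-matrix $M$ and a rational vector $q$, it is NP-hard to decide whether the index $n$ pivots under the linear schedule.*

*Proof:* We reduce from the NP-complete problem of deciding whether a graph with vertices $1,\dots,m$ and edge set $E\ne\emptyset$ has a cut with at least $C\ge1$ edges [13]. Let $s$ be the least integer with $4^s\ge32|E|$. Form the chain with inputs (9), the variables (6) for $0\le l\le ms$, and one variable for each of the $2|E|$ terms of

$$F=\sum_{\{i,j\}\in E}\Bigl[(A_{is}+B_{js}-1)^++(B_{is}+A_{js}-1)^+\Bigr].$$

The last variable has the argument $g^0_n=2F-2C+1$. Construct $M$ and $q$ in polynomial time as in Theorem 6.1, so that $|g_n-g^0_n|\le\frac14$ for $1\le t\le4$.

Suppose that a cut with at least $C$ edges exists. The map $\psi^s$ sends each of $[0,2^{-s}]$ and $[1-2^{-s},1]$ onto $[0,1]$. Working backward from $i=m$, we find $\sigma\in[0,1]$ such that $\psi^{is}(\sigma)$ lies in the first or the second interval according to the side of the vertex $i$. By Lemma 4.2 and (7), the variable $A_{is}$ or $B_{is}$, respectively, is at least $1-4^{1-s}$.

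Each edge of the cut then contributes at least $1-1/(4|E|)$ to $F$. So $F\ge C-\frac14$ and $g_n^0\ge\frac12$ at $t=(1+\sigma)^2$. At $t=1$ we have $F=0$ and $g_n^0\le-1$. Hence the index $n$ pivots.

Suppose now that no such cut exists. For $1\le t\le4$, the variables $A_l$ and $B_l$ lie in $[0,1]$ and $A_lB_l=0$. Hence $F$ is at most the number of edges in the cut defined by $\{i:A_{is}>0\}$, and $F\le C-1$.

For every other $t>0$, both inputs are at most $1$ and one of them is nonpositive. By (6) and induction, $u_l\le1$ and $v_l\le0$ for all $l\ge1$. Thus $A_l\le1$ and $B_l=0$ for $l\ge1$, and $F=0$.

We have shown that $g_n^0\le-1$ for all $t>0$. Since $a=e_1$, the perturbation (8) only increases $d$. Induction on the index gives $z\le z^0$ and $g\le g^0$. Hence $y_n(t)>0$ for all $t>0$, and the index $n$ never pivots. ∎

## 7. Departing from the linear schedule

The two theorems of this section limit how far the lower bounds can be strengthened. First, the order $\beta^{-1/2}$ in Theorem 6.1 is best possible.

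**Theorem 7.1.** *Let $a\ge0$, $b>0$ and $0<\beta<1$. Suppose that $M$ is a K-matrix. Then $\mathcal N(\beta)$ contains a continuous curve from $t=4$ to $t=1$ along which no index pivots more than $2\lceil\beta^{-1/2}\rceil$ times.*

*Proof:* Let $k=\lceil\beta^{-1/2}\rceil$. Let $\tilde\rho$ interpolate $\sqrt t$ linearly on $k$ equal subintervals of $[1,4]$. The second derivative of $\sqrt t$ is at most $\frac14$ in absolute value there, so

$$0\le\sqrt t-\tilde\rho(t)\le\frac{9}{32k^2},\qquad 0\le t-\tilde\rho(t)^2\le\beta t .$$

Hence the solutions of (1) with $\mu=\tilde\rho(t)^2$ and $\zeta=t$ lie in $\mathcal N(\beta)$. By Lemma 2.1, $x_j$ is convex on each subinterval. Its zeros therefore form at most $k$ intervals, which allows at most $2k$ pivots. ∎

Second, no K-matrix example can have exponentially many pivots on a fixed interval of $t$ for all multiples of $a$ at once.

**Theorem 7.2.** *Let $a\ge0$, $b>0$ and $0<t_0<t_1$. Suppose that $M$ is a K-matrix. Replace $a$ by $\exp(\xi)\,a$, where $\xi$ is uniformly distributed on $[0,1]$. Under the linear schedule, the expected number of pivots of any one index on $[t_0,t_1]$ is at most $1+2\ln(t_1/t_0)$.*

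*Proof:* Let $a_j=0$. With $x(r,\zeta)$ as in Lemma 2.1 for the original $a$, define

$$L(t)=\sup\{\ln\mu:\ \mu>0,\ x_j(\sqrt\mu,t)=0\}\in[-\infty,\infty].$$

By that lemma and continuity, $L$ is nondecreasing, and the $j$th coordinate of the random trajectory vanishes at $t$ if and only if $\xi\le L(t)-\ln t$. Let $H(t)$ be $L(t)-\ln t$ truncated to $[0,1]$.

For $t<t'$, the probability that $x_j$ vanishes at exactly one of $t$ and $t'$ is $|H(t')-H(t)|$. Moreover, $H(t)-H(t')\le\ln(t'/t)$. On any partition of $[t_0,t_1]$, the decreases of $H$ thus total at most $\ln(t_1/t_0)$, and its increases total at most $1+\ln(t_1/t_0)$.

Divide $[t_0,t_1]$ into $2^l$ equal subintervals. Let $D_l$ count those for which $x_j$ vanishes at exactly one endpoint. We have shown that the expectation of $D_l$ is at most $1+2\ln(t_1/t_0)$. The sequence $D_l$ is nondecreasing. Its limit bounds the number of pivots, because $x_j>0$ and $y_j>0$ are open conditions on $t$. The monotone convergence theorem completes the proof. ∎

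## 8. Concluding remarks

**(A)** The system (1) is linear in $\mu$ and $\zeta$, which makes $\mu=\zeta$ look like the natural coupling. For K-matrices, Lemma 2.1 shows that the natural parameters are $\sqrt\mu$ and $\zeta$. In these coordinates the linear schedule is a parabola, and its curvature is all that the examples use. The schedule $\mu=\zeta^2$ is a straight line in the same coordinates. It lies within the framework of [15], and it restores a linear bound on the total number of pivots for all $a\ge0$ and $b>0$.

**(B)** Two questions remain open. The first is whether data of polynomial size can give $2^{n-o(n)}$ pivots under the linear schedule, which would close the gap between Theorems 3.2 and 6.1. The second is whether the expected number of pivots in Theorem 7.2, taken over the whole range $0<t<\infty$, is bounded by a polynomial in $n$ alone.
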